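# Wishart Approximation for Smooth Functionals of High Dimensional Spectral Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Classical multivariate spectral analysis treats the spectral density estimate as a complex Wishart matrix. We justify this for nonlinear, non-Gaussian time series whose dimension $p$ is at most proportional to the number $n$ of blocks in Welch's estimator. We assume that one-dimensional projections have uniformly bounded moments of every order and dependence decaying faster than any power, and that $n$ and the block length are at least small powers of the sample size $T$. Consider polynomially many functionals of the estimates at Fourier frequencies in $(0,\pi)$, with bounded derivatives in operator norm. We prove that their centered joint law at scale $n^{-1/2}$ is asymptotically that of the Wishart model, and that their means have an expansion to every order in the inverse block length. Extrapolation over subsamples then gives simultaneous confidence intervals for such functionals with nondegenerate variances, without sparsity, for $p$ up to $T^{1-\gamma}$ with any fixed $\gamma>0$. We also show that the uncorrected partial coherence test can fail once $p\ge T^{2/3+\gamma}$, even for independent observations.**

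***Index Terms*—Bias reduction, high dimensional time series, simultaneous inference, spectral density, Wishart distribution.**

## I. Introduction

Most uses of a spectral density matrix pass through a nonlinear function of it. Graphical models and brain connectivity rest on its inverse, dynamic principal components on its eigenprojections, and frequency domain regression on ratios of its blocks [1], [2]. In fixed dimension one principle covers all these statistics. The spectral estimates at distinct frequencies behave like independent complex Wishart matrices, so that Goodman's distribution theory [3] applies whether or not the series is Gaussian. This paper asks whether the principle survives in high dimensions.

Let $X_t=\mathcal G(\varepsilon_t,\varepsilon_{t-1},\ldots)\in\mathbb R^p$ be a centered stationary process, where the $\varepsilon_t$ are i.i.d. random elements. Put $\Gamma(k)=\mathbb EX_{t+k}X_t^\top$ and
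$$F(\theta)=\frac1{2\pi}\sum_{k\in\mathbb Z}\Gamma(k)e^{-\iota k\theta},\qquad \iota=\sqrt{-1}.$$
Given $X_1,\ldots,X_T$, Welch's estimator [4] with $n$ blocks of length $b$, where $nb\le T$, is
$$\widehat F_{n,b}(\theta)=\frac1{2\pi nb}\sum_{r=1}^n\Big(\sum_{t=(r-1)b+1}^{rb}X_te^{-\iota t\theta}\Big)\Big(\sum_{t=(r-1)b+1}^{rb}X_te^{-\iota t\theta}\Big)^H. \tag{1}$$
Its Wishart model is
$$W_n(\theta)=G(\theta)G(\theta)^H,\qquad G(\theta)=n^{-1/2}F(\theta)^{1/2}\Xi(\theta), \tag{2}$$
where the $\Xi(\theta)$ are independent $p\times n$ matrices of i.i.d. standard complex Gaussian entries.

Zhang and Zhang [5] proved a Gaussian approximation for the largest entrywise deviation of (1), and [6] treats lag-window estimators. These results concern linear functionals. When $p$ is proportional to $n$, the estimator is in general inconsistent in operator norm, and nonlinear functionals cannot be linearized. For example, the variance of a diagonal entry of $W_n^{-1}$ exceeds its delta-method value by a factor close to $(1-p/n)^{-3}$.

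Inference for the inverse has been developed from regularized estimators under sparsity or related structure [7], [8]. Random matrix results cover the top eigenvalues under bandwidth restrictions [9], linear spectral statistics of Gaussian series with independent components [10], and the Marchenko–Pastur law for linear processes [11]. For independent data, general smooth functionals are studied in [12], [13] under Gaussianity and in [14] by sample splitting, in regimes where the base estimator is consistent in norm. Universality theorems for random matrices [15], [16], [17] compare the spectrum with that of a Gaussian model. Bounds of that type involve a power of the size of one summand. Here that size is about $b^{-1/2}$, which can be far larger than the statistical scale $n^{-1/2}$.

Our main result, Theorem 1, establishes the Wishart principle for every functional with bounded derivatives in operator norm. It requires $p=O(n)$, polynomial growth of $n$ and $b$, and the moment and dependence bounds of Assumption 1. It requires neither sparsity nor independence between coordinates. The centered fluctuations are those of the Wishart model, even when $b$ is an arbitrarily small power of $T$. The means may differ from the Wishart means by many standard deviations, but the difference has an expansion in powers of $1/b$. It can therefore be removed by subsamples with shorter blocks and the same number of blocks.

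The proof uses cumulant expansions [18], [15], nested dependence neighborhoods as in [19], and the smooth maximum of [20]. Its main new ingredient is a bound of order nearly $1/n$ on the influence of a rank-one perturbation, valid for arbitrary smooth functionals.

Section II states the Wishart approximation and Section III applies it to simultaneous inference. Section IV contains the proofs, Section V concludes, and the Appendix supplies the lemmas.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the operator norm. For a family of matrices indexed by frequency, $\|\cdot\|$ is the largest operator norm in the family. The $L^q$ norm of a random variable, or of the norm of a random matrix, is $\|\cdot\|_q$. The derivative $D^kf$ carries the norm of a $k$-linear form. The process and all sizes may depend on $T$, while constants $c,C,C_q,\ldots$ do not. Inequalities between vectors are coordinatewise.

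## II. Wishart Approximation of Spectral Functionals

Let $X_t^*$ be $X_t$ with $\varepsilon_0$ replaced by an independent copy. We use the functional dependence measure of [21], taken over all directions:
$$\delta_{t,q}=\sup_{|v|=1}\|v^\top(X_t-X_t^*)\|_q .$$

**Assumption 1.** *For every $q\ge2$ there is $C_q$ such that $\delta_{t,q}\le C_q(1+t)^{-q}$ for all $t\ge0$.*

The condition in [5] involves only coordinate directions, so ours is stronger in that respect. It is weaker in requiring neither geometric decay nor a growth rate for $C_q$.

**Example 1** (Linear processes). Let $X_t=\sum_{k\ge0}A_k\varepsilon_{t-k}$ with $\|A_k\|\le C\rho^k$, $\rho<1$. Suppose $\varepsilon_0$ is centered and $\sup_{|v|=1}\|v^\top\varepsilon_0\|_q\le C_q$. Then $\delta_{t,q}\le 2C_q\|A_t\|$. The coordinates of $\varepsilon_0$ may be dependent, for instance through a common random scale.

**Example 2** (Nonlinear autoregressions). Let $X_t=\mathcal M(X_{t-1})+\varepsilon_t$, where $\varepsilon_t\sim N(0,I_p)$ and $\mathcal M$ has Lipschitz constant $\rho<1$. Given the other innovations, $v^\top X_t$ is a $\rho^t$-Lipschitz function of $\varepsilon_0$ for each unit vector $v$. Gaussian concentration gives $\delta_{t,q}\le C\sqrt q\,\rho^t$, so the centered process satisfies Assumption 1.

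Fix an integer $b_0$ and define
$$\Theta=\{2\pi k/b_0:\ 0<k<b_0/2\},\qquad \mathcal B=\{b\in\{b_0,2b_0,\ldots\}:\ nb\le T\}.$$
To study a single block length $B$, take $b_0=B$. For $\theta\in\Theta$ and $b\in\mathcal B$, the estimator (1) is unaffected by an unknown mean.

We regard $F$, $\widehat F_{n,b}$ and $W_n$ as elements of the space $\mathcal H$ of families $S=(S(\theta))_{\theta\in\Theta}$ of Hermitian $p\times p$ matrices. Functionals $f_1,\ldots,f_N:\mathcal H\to\mathbb R$ are called *smooth* if
$$\sup_{S\in\mathcal H}\|D^kf_a(S)\|\le C_k\quad\text{for all }k\ge1,\ 1\le a\le N. \tag{3}$$
Write $\boldsymbol f=(f_1,\ldots,f_N)$. A functional may involve all frequencies at once.

**Example 3** (Smooth functionals). For $g\in C_c^\infty(\mathbb R)$ write $g(x)=\int\hat g(s)e^{\iota sx}ds$. By Duhamel's formula, the $k$-th derivative of $S\mapsto g(S(\theta))$ has norm at most $\int|s|^k|\hat g(s)|ds$, whatever the dimension. Bounded maps with bounded derivatives are closed under products and smooth compositions. Hence coherences, partial coherences, transfer function coefficients and $(p|\Theta|)^{-1}\sum_\theta\log\det S(\theta)$ agree with smooth functionals whenever the eigenvalues lie in a fixed compact subset of $(0,\infty)$. The same holds for entries of the eigenprojection on an interval whose endpoints stay a fixed distance from the spectrum.

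**Assumption 2.** *For constants $\gamma,C_0>0$, we have $n\ge T^\gamma$, $b_0\ge T^\gamma$, $nb_0\le T$, $p\le C_0n$ and $N\le T^{C_0}$.*

We compare random vectors in $\mathbb R^N$ by the Lévy distance $d_L(\xi,\zeta)$. This is the infimum of all $h>0$ such that, for every $x\in\mathbb R^N$,
$$\mathbb P(\zeta\le x-h)-h\le\mathbb P(\xi\le x)\le\mathbb P(\zeta\le x+h)+h .$$
It satisfies the triangle inequality, and $d_L(\xi,\zeta)\le h$ whenever $\mathbb P(|\xi-\zeta|_\infty>h)\le h$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $f_1,\ldots,f_N$ be smooth. Fix $K\ge1$ and $\eta>0$. The following hold for all sufficiently large $T$.*

*(i) There are vectors $\boldsymbol c_1,\ldots,\boldsymbol c_{K-1}$, not depending on $b$, with $|\boldsymbol c_l|_\infty\le T^\eta$, such that for every $b\in\mathcal B$,*
$$\Big|\mathbb E\boldsymbol f(\widehat F_{n,b})-\mathbb E\boldsymbol f(W_n)-\sum_{l=1}^{K-1}\frac{\boldsymbol c_l}{b^l}\Big|_\infty\le\frac{T^\eta}{b^K}. \tag{4}$$

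*(ii) Put $\xi_{n,b}=\sqrt n\{\boldsymbol f(\widehat F_{n,b})-\mathbb E\boldsymbol f(\widehat F_{n,b})\}$ and $\zeta_n=\sqrt n\{\boldsymbol f(W_n)-\mathbb E\boldsymbol f(W_n)\}$. For every $b\in\mathcal B$,*
$$d_L(\xi_{n,b},\zeta_n)\le b^{-1/9}. \tag{5}$$

**Remark 1.** Part (ii) needs no undersmoothing and no lower bound on $F$. The approximating law depends on the process only through $F$, while higher-order spectra enter the coefficients in (4). The exponent $1/9$ is not optimized. The scale in (5) is $n^{-1/2}$, so the theorem does not identify the limit law of a functional with much smaller fluctuations, such as a normalized trace.

## III. Simultaneous Inference of Spectral Functionals

### A. Extrapolation in the Block Length

Fix $K\ge1$ and an integer $L\ge T^\gamma$. For $0\le j<K$ put
$$b_j=L^jb_0,\qquad w_j=\prod_{0\le l<K,\ l\ne j}\frac1{1-L^{l-j}},$$
and let $B=b_{K-1}$. Define
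$$\widehat{\boldsymbol f}=\sum_{j=0}^{K-1}w_j\,\boldsymbol f(\widehat F_{n,b_j}). \tag{6}$$
For $K=1$ this is the ordinary plug-in statistic. For $K\ge2$, the additional terms use subsamples with the same ratio $p/n$ as the full sample.

**Theorem 2.** *Let the conditions of Theorem 1 hold, and suppose that $nB\le T$ and*
$$n\le T^{-\gamma}b_0^{2K}. \tag{7}$$
*Then $d_L\big(\sqrt n\,\widehat{\boldsymbol f},\sqrt n\,\boldsymbol f(W_n)\big)\le T^{-c}$ for some $c>0$ and all large $T$.*

Thus $\widehat{\boldsymbol f}$ can be calibrated by the Wishart model, with no recentering and no inflation of variance. For $K=1$ and $T=nB$, condition (7) reads $T^{1+\gamma}\le B^3$. Apart from the factor $T^\gamma$, this is the undersmoothing condition of [5]. Under Assumption 2, (7) always holds for a sufficiently large fixed $K$.

### B. Application to Partial Coherence

Let $p\ge2$. The partial coherency of components $i<j$ is
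$$R_{ij}(S)=-(S^{-1})_{ij}\big/\sqrt{(S^{-1})_{ii}(S^{-1})_{jj}} .$$
If $R_{ij}(F(\theta))=0$, Goodman's theory [3], [1] gives
$$\mathbb P\{|R_{ij}(W_n(\theta))|^2>z\}=(1-z)^{n-p+1},\qquad 0\le z\le1. \tag{8}$$
Let $\widehat R_{ij}(\theta)$ be the extrapolation (6) of $R_{ij}$, and let $N_0=|\Theta|p(p-1)/2$. For a fixed level $\alpha\in(0,1)$, reject $R_{ij}(F(\theta))=0$ when
$$|\widehat R_{ij}(\theta)|^2>z_\alpha:=1-(\alpha/N_0)^{1/(n-p+1)}. \tag{9}$$

**Corollary 3.** *Let the conditions of Theorem 2 hold. Suppose that $p\le(1-c_0)n$ and $F(\theta)\succeq c_0I$ on $\Theta$, for a constant $c_0>0$. Then the probability that (9) rejects any true hypothesis, over all pairs and all $\theta\in\Theta$, is at most $\alpha+o(1)$.*

When $p\asymp n=T/B$, the corollary validates the classical test ($K=1$) for $p\le T^{2/3-\gamma}$. The exponent $2/3$ is sharp.

**Proposition 4.** *Let $K=1$, $T=nB$, $B\ge T^\gamma$, $p=\lfloor n/2\rfloor$ and $n\ge T^\gamma B^2$. There are i.i.d. observations satisfying Assumption 1, with $F\equiv I/(2\pi)$, for which (9) rejects a true hypothesis with probability tending to one.*

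In this example $\widehat F_{n,B}$ is exactly unbiased, and the test is valid for Gaussian data with the same spectrum. The failure is therefore caused by non-Gaussianity. Extrapolation removes this effect together with the smoothing bias.

### C. Gaussian Approximation and Resampling

A general functional is biased even in the Wishart model. We remove that bias by a second extrapolation, in the number of blocks, following the jackknife construction of [13]. Put $n_i=L^in_0$ for $0\le i<K$, let $n=n_{K-1}$, and define
$$\widetilde{\boldsymbol f}=\sum_{i,j=0}^{K-1}w_iw_j\,\boldsymbol f(\widehat F_{n_i,b_j}).$$
Write $Df_a(S)[\Delta]=\sum_\theta\operatorname{tr}\{M_a(S,\theta)\Delta(\theta)\}$ with Hermitian $M_a$, and set
$$\Sigma_{aa'}(S)=\sum_{\theta\in\Theta}\operatorname{tr}\{M_a(S,\theta)S(\theta)M_{a'}(S,\theta)S(\theta)\}.$$
Let $\widehat c_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $|\widehat Z|_\infty$, where $\widehat Z\sim N(0,\Sigma(\widehat F_{n,B}))$ given the data.

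**Theorem 5.** *Let Assumption 1 hold, let Assumption 2 hold with $n_0$ in place of $n$, and let $f_1,\ldots,f_N$ be smooth. Suppose that $nB\le T$ and*
$$n\le T^{-\gamma}\min\{b_0^{2K},(n_0/p)^{K+1}\}. \tag{10}$$
*Then, with $Z\sim N(0,\Sigma(F))$, for some $c>0$ and all large $T$,*
$$d_L\big(\sqrt n\{\widetilde{\boldsymbol f}-\boldsymbol f(F)\},Z\big)\le T^{-c}. \tag{11}$$
*If moreover $\min_a\Sigma_{aa}(F)\ge c_0>0$, then*
$$\mathbb P\big(\sqrt n\,|\widetilde{\boldsymbol f}-\boldsymbol f(F)|_\infty\le\widehat c_{1-\alpha}\big)\to1-\alpha .$$

**Remark 2.** Suppose $b_0\ge T^{\gamma_0}$ and $pb_0\le T^{1-\gamma_0}$ for some $\gamma_0>0$. The size conditions of Theorem 5 then hold with
$$K=\lceil4/\gamma_0\rceil,\quad L=\lfloor T^{\gamma_0/(4K)}\rfloor,\quad n_0=\lfloor T/(b_0L^{2K-2})\rfloor,\quad\gamma=\gamma_0/(5K).$$
Every dimension exponent below one is therefore allowed. For comparison, when $p$ is much larger than $T$, even the multiple correlation of i.i.d. Gaussian data cannot be estimated consistently without further structure [22].

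## IV. Proofs

Let $m=\lceil T^\beta\rceil$ for a small $\beta>0$. We write $A\preccurlyeq A'$ if $A\le Cm^{C'}A'$, where $C,C'$ do not depend on $T$ or $b$, and $C'$ does not depend on $\beta$. We choose $\beta$ last, so that each of the finitely many factors $Cm^{C'}$ below is smaller than any prescribed power of $T$.

By Lemma 6 we may assume that $X_t$ is a function of $\varepsilon_{t-m},\ldots,\varepsilon_t$, and that $x_t=X_t/\sqrt{2\pi n}$ satisfies
$$|x_t|\le Cm,\qquad\|v^Hx_t\|_q\le C_qn^{-1/2}|v|\quad\text{for all } v \text{ and } q. \tag{12}$$

Let $\mathcal Y$ be the real vector space of families $y=(y(\theta))_{\theta\in\Theta}$ of complex $p\times n$ matrices. For smooth $f$ put $\varphi(y)=f(yy^H)$. For $k\ge1$ and every $n\times n$ unitary $Q$,
$$\|D^k\varphi(y)\|\le C_k(1+\|y\|)^k,\qquad\varphi(yQ)=\varphi(y). \tag{13}$$
Let $e_1,\ldots,e_n$ be the standard basis of $\mathbb R^n$, and set $e_r=0$ for other $r$. With $\nu=b^{-1/2}$ we have $\widehat F_{n,b}=YY^H$, where
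$$Y=\nu\sum_{t=1}^{nb}V_t,\qquad V_t(\theta)=e^{-\iota t\theta}x_te_{\lceil t/b\rceil}^\top .$$
We take $G$ in (2) independent of the process, and use three definitions.

- An *atom* with column $r$ is a random element $A(\theta)=\omega(\theta)xe_r^\top$ of $\mathcal Y$. Here $r$ and $\omega$ are deterministic, $|\omega(\theta)|\le1$, and $x$ has the law of $x_0$.
- A tuple of atoms is *local* if each of its vectors $x$ is either one of the $x_t$ or belongs to a collection independent of $((x_t)_t,G)$.
- An element $Y^\lambda=\nu\sum_t\lambda_tV_t+\sqrt{1-s}\,G$ is *admissible* if $s,\lambda_t\in[0,1]$ are deterministic and $\lambda_t=\sqrt s$ for all but $O(m)$ indices $t$.

Replacing $(\lambda,s)$ by $(\sqrt u\lambda,us)$ gives an admissible path $Y_u^\lambda$, $0\le u\le1$, from $G$ to $Y^\lambda$. For $Y^\lambda=Y$ the path is $Y_u=\sqrt uY+\sqrt{1-u}\,G$.

Given $Y^\lambda$, let $\kappa_k\in\mathcal Y^{\otimes k}$ be its $k$-th cumulant tensor for $k\ge3$, and let $\kappa_2=\operatorname{Cov}(Y^\lambda)-\operatorname{Cov}(G)$. The operators $\mathcal D_k\psi=D^k\psi[\kappa_k]/k!$ have constant coefficients and commute. For a fixed order $M$ define
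$$\mathcal A_u=\sum_{k=2}^M\frac k2u^{k/2-1}\mathcal D_k,\qquad\mathcal C_u=\sum_{k=2}^M(1-u^{k/2})\mathcal D_k,\qquad\psi_u=\sum_{l=0}^M\frac{\mathcal C_u^l\psi}{l!}. \tag{14}$$
Since $\partial_u\mathcal C_u=-\mathcal A_u$,
$$\psi_1=\psi,\qquad(\partial_u+\mathcal A_u)\psi_u=\mathcal A_u\mathcal C_u^M\psi/M!. \tag{15}$$

### A. Proofs of Results in Section II

*Proof of Theorem 1(i).* Take $Y^\lambda=Y$, fix $a$, and let $\varphi(y)=f_a(yy^H)$. By Lemma 9(b),
$$|\mathbb E\varphi(Y)-\mathbb E\varphi_0(G)|\preccurlyeq T\nu^{M+1}. \tag{16}$$
By Lemma 8(a), $\kappa_k=\nu^{k-2}\mu_k+\nu^k\mu_k'$, where $\mu_k,\mu_k'$ do not depend on $b$ and $\mu_2=0$. Hence $\mathbb E\varphi_0(G)$ is a polynomial in $\nu$ of bounded degree, with constant term $\mathbb Ef_a(W_n)$. Its other coefficients do not depend on $b$ and are $\preccurlyeq1$ in absolute value, by (13) and (23).

The coefficient of $\nu^j$ involves only derivatives of $\varphi$ whose order has the parity of $j$. Since $\varphi$ is even and $G$ is symmetric, it vanishes for odd $j$. Choose $M$ so that $T\nu^{M+1}\le\nu^{2K}$, and then choose $\beta$ small. This gives (4). □

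*Proof of Theorem 1(ii).* Given $x\in\mathbb R^N$ and $h>0$, there is a smooth $\Phi$ such that
$$\mathbf 1\{z\le x\}\le\Phi(z)\le\mathbf 1\{z\le x+h\},\qquad\sum_{a_1,\ldots,a_j}|\partial_{a_1}\cdots\partial_{a_j}\Phi|\le C_jh^{-j}\log^{j-1}(2N) \tag{17}$$
for all $j\ge1$. As in [20], it is obtained by applying a smooth step function to $(h\varsigma)^{-1}\log\sum_ae^{\varsigma(z_a-x_a)}$, with $\varsigma=2\log(2N)/h$.

Take $h=b^{-1/8}$, and choose $M$ so that $T(\nu/h)^{M+1}\le T^{-2}$. Let $\varphi_a(y)=f_a(yy^H)$, define $\varphi_{a,u}$ by (14), and put
$$\Psi_u(y)=\Phi\Big(\big(\sqrt n\{\varphi_{a,u}(y)-\mathbb E\varphi_a(Y)\}\big)_{a\le N}\Big).$$
We bound the derivative of $\mathbb E\Psi_u(Y_u)$ by Lemma 9(a).

The chain rule writes $D^k\Psi_u[A_1,\ldots,A_k]$ as a sum over partitions of $\{1,\ldots,k\}$. A partition with $j$ blocks contributes $j$-th derivatives of $\Phi$, multiplied by $j$ factors of the form $\sqrt nD^i\varphi_{a,u}[\cdots]$. Suppose the atoms form a local tuple and the base point is admissible. By Lemmas 8 and 12, each factor then has $L^q$ norm $\preccurlyeq n^{-1/2}$.

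Fix a small $\eta>0$, and take $q\ge M+1$ with $N^{(M+1)/q}\le T^\eta$. Maximize each factor over $a$, and apply (17) and Hölder's inequality. For $k\le M+1$ we obtain
$$\mathbb E|\text{term of a partition with }j\text{ blocks}|\preccurlyeq T^\eta h^{-j}n^{-j/2}. \tag{18}$$
The derivative of $\mathbb E\Psi_u(Y_u)$ has three parts.

1. By (18), the remainder in Lemma 9(a) is $\preccurlyeq u^{-1/2}T^{1+\eta}(\nu/h)^{M+1}$.

2. The one-block terms of $\mathcal A_u\Psi_u$ combine with $\partial_u\Psi_u$ to give $\sqrt n\sum_a\partial_a\Phi\cdot(\partial_u+\mathcal A_u)\varphi_{a,u}$. By (15), Lemma 8(b) and (23), its expected absolute value is $\preccurlyeq\sqrt nh^{-1}\nu^{M+1}$.

3. By Lemma 8(a), $\kappa_k$ is a combination of moment tensors of atoms, which we may take independent of $Y_u$. The sum of the absolute coefficients is $\preccurlyeq n\nu^2$ for $k=2$ and $\preccurlyeq n\nu^{k-2}$ for $k\ge3$. By (18), the terms with at least two blocks contribute
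$$\preccurlyeq T^\eta\Big(\nu^2h^{-2}+\sum_{k=3}^M\nu^{k-2}h^{-k}\Big)\preccurlyeq T^\eta\nu h^{-3}=T^\eta b^{-1/8}.$$

Put $\zeta'_a=\sqrt n\{\varphi_{a,0}(G)-\mathbb E\varphi_a(Y)\}$. Integration over $u$ yields
$$|\mathbb E\Phi(\xi_{n,b})-\mathbb E\Phi(\zeta')|\preccurlyeq T^\eta b^{-1/8}. \tag{19}$$

It remains to compare $\zeta'$ with $\zeta_n$. For a function $\chi$ of a standard Gaussian vector, the Maurey–Pisier inequality [23] states that
$$\|\chi-\mathbb E\chi\|_q\le C_q\big\||\nabla\chi|\big\|_q. \tag{20}$$
The map $\Xi\mapsto G$ is $Cn^{-1/2}$-Lipschitz from the Euclidean norm to $\mathcal Y$. The derivative of $\varphi_{a,0}-\varphi_a$ at $y$ has norm $\preccurlyeq\nu(1+\|y\|)^C$. Therefore (20) and (16) give $\mathbb E|\zeta'-\zeta_n|_\infty\preccurlyeq T^\eta\nu$.

Together with (17), (19) and Markov's inequality, this gives $d_L(\xi_{n,b},\zeta_n)\preccurlyeq T^\eta b^{-1/8}$. Choosing $\eta$ and then $\beta$ small proves (5). □

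### B. Proofs of Results in Section III

We use two preliminary facts. First, (20) gives $\|(\zeta_n)_a\|_q\le C_q$ for every $q$. Applying Theorem 1(ii) to $(\boldsymbol f,-\boldsymbol f)$, we obtain for every $\eta>0$ and large $T$,
$$\mathbb P(|\xi_{n,b}|_\infty>T^\eta)\le2T^{-\gamma/9}. \tag{21}$$
Second, the $w_j$ are the Lagrange weights for extrapolating to zero from the nodes $L^{-j}$. This fact and the product formula give
$$\sum_jw_j=1,\qquad\sum_jw_jL^{-jl}=0\ \ (1\le l<K),\qquad|w_j|\le CL^{-(K-1-j)}. \tag{22}$$
In particular $|w_{K-1}-1|\le C/L$.

*Proof of Theorem 2.* By (4), (7) and (22), uniformly over coordinates,
$$\sqrt n\{\widehat{\boldsymbol f}-\mathbb E\boldsymbol f(W_n)\}=\sum_jw_j\xi_{n,b_j}+O(T^{\eta-\gamma/2}).$$
By (21) and (22), the sum differs from $\xi_{n,B}$ by $O(T^\eta/L)$, except with probability $O(T^{-\gamma/9})$. Take $\eta<\gamma/2$ and apply (5). □

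*Proof of Corollary 3.* By Lemma 13, outside an event of probability $o(1)$, the eigenvalues of all $\widehat F_{n,b_j}(\theta)$ and $W_n(\theta)$ lie in a fixed compact subset of $(0,\infty)$. There the functions $\operatorname{Re}(e^{2\pi\iota k/T}R_{ij})$, $1\le k\le T$, agree with smooth functionals by Example 3. Their maximum over $k$ lies between $\cos(\pi/T)|R_{ij}|$ and $|R_{ij}|$.

Apply Theorem 2 to these functionals for all true hypotheses; there are at most $T^4$ of them. By (8) and the union bound, the probability of a false rejection is at most
$$N_0\Big\{1-\big(\sqrt{z_\alpha}-2T^{-c}n^{-1/2}\big)^2\Big\}^{n-p+1}+o(1)$$
for a small $c>0$. Since $z_\alpha\asymp(\log T)/n$, this equals $\alpha+o(1)$. □

*Proof of Proposition 4.* Let $g_{ti}$ be i.i.d. $N(0,1)$. Independently, let $\sigma_t^2$ be i.i.d. uniform on $\{1/2,3/2\}$. Put $X_t'=(g_{t1},\sigma_tg_{t2},\ldots,\sigma_tg_{tp})^\top$. Obtain $X_t$ by replacing the first two coordinates by $(X'_{t1}\pm X'_{t2})/\sqrt2$. Then Assumption 1 holds and $F\equiv I/(2\pi)$.

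Fix $\theta\in\Theta$. Let $y$ be the $p\times n$ matrix whose $r$-th column is $B^{-1/2}\sum X_t'e^{-\iota t\theta}$, summed over block $r$. Let $d_i$ be the squared distance from row $i$ of $y$ to the span of the other rows, so that $((yy^H)^{-1})_{ii}=1/d_i$. Rotating the first two coordinates gives
$$|\widehat R_{12}(\theta)|\ge|d_1-d_2|/(d_1+d_2).$$

Row 1 is standard complex Gaussian and independent of the others. Hence $d_1=n-p+1+O_{\mathbb P}(\sqrt n)$.

Let $v_r$ be the average of $\sigma_t^2$ over block $r$. Given $(\sigma_t)$ and the other rows, row 2 has independent centered Gaussian entries with variances $v_r$. Therefore
$$d_2=n-p+1+\sum_r\Pi_{rr}(v_r-1)+O_{\mathbb P}(\sqrt n),$$
where $\Pi$ projects on the orthogonal complement of the other rows.

Let $z_r$ be column $r$ of $y$ with its second entry deleted. Put $H=\sum_rz_rz_r^H$ and $H_r=H-z_rz_r^H$, so that $\Pi_{rr}=(1+z_r^HH_r^{-1}z_r)^{-1}$. By Lemma 13, applied with $n$ and $n-1$ blocks, all eigenvalues of $H$ and of every $H_r$ are of order $n$ with probability tending to one. In particular $\tau=\operatorname{tr}H^{-1}\asymp1$ and $\operatorname{tr}H_r^{-1}=\tau+O(1/n)$.

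Given $(\sigma_t)$, the vector $z_r$ is independent of $H_r$ and has independent Gaussian entries. All but the first have variance $v_r$. Concentration of Gaussian quadratic forms gives $z_r^HH_r^{-1}z_r=\tau v_r+O_{\mathbb P}(n^{-1/2}\log T)$, uniformly in $r$. Consequently,
$$\sum_r\Pi_{rr}(v_r-1)=\frac{\sum_r(v_r-1)}{1+\tau}-\sum_r\frac{\tau(v_r-1)^2}{(1+\tau)(1+\tau v_r)}+O_{\mathbb P}(\sqrt n\log T).$$
Here $\sum_r(v_r-1)=O_{\mathbb P}(\sqrt n)$ and $\sum_r(v_r-1)^2=(1+o_{\mathbb P}(1))n/(4B)$. Since $n/B\ge T^{\gamma/2}\sqrt n$, we get $d_1-d_2\ge cn/B$ with probability tending to one. Then $|\widehat R_{12}(\theta)|\ge c/B$, which exceeds $\sqrt{z_\alpha}\asymp\sqrt{(\log T)/n}$. □

*Proof of Theorem 5.* The family $W_{n'}-F$ is an average of $n'$ i.i.d. centered elements. By the moment–cumulant formula, $\mathbb E(W_{n'}-F)^{\otimes k}$ is a polynomial in $1/n'$ of degree at most $k-1$, with no constant term. Taylor's formula of order $K$ and Lemma 7(b) give
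$$\mathbb E\boldsymbol f(W_{n_i})=\boldsymbol f(F)+\sum_{l=1}^{K-1}\boldsymbol d_ln_i^{-l}+O\big(T^\eta(p/n_0)^{(K+1)/2}\big),$$
with $\boldsymbol d_l$ independent of $i$. Apply (4) for each $n_i$, and use (22) in both indices. By (10),
$$\sqrt n\{\widetilde{\boldsymbol f}-\boldsymbol f(F)\}=\sum_{i,j}w_iw_j\sqrt{n/n_i}\;\xi_{n_i,b_j}+O(T^{\eta-\gamma/2}).$$
The coefficient of $\xi_{n,B}$ is $1+O(1/L)$, and all other coefficients are $O(L^{-1/2})$. By (21) and (5), the left side is within $T^{-c}$ of $\zeta_n$ in Lévy distance.

Next, $\|Df_a(W_n)-Df_a(F)\|\le C\|W_n-F\|$. By (20) and Lemma 7(b),
$$\mathbb E\big|\zeta_n-\sqrt nD\boldsymbol f(F)[W_n-F]\big|_\infty\le T^\eta\sqrt{p/n}.$$
This is polynomially small for small $\eta$, because (10) implies $p/n\le T^{-\gamma/(K+1)}$.

The linear term is a normalized sum of $n$ i.i.d. centered vectors with covariance $\Sigma(F)$. By (3), the nuclear norms of the $M_a(F,\theta)$ have bounded sum over $\theta$. So the coordinates of the summands have bounded moments of every order. Lindeberg replacement with (17) has error at most $T^\eta h^{-3}n^{-1/2}$. Taking $h=n^{-1/8}$ proves (11).

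Finally, (3) gives $\max_{a,a'}|\Sigma_{aa'}(S)-\Sigma_{aa'}(F)|\le C\|S-F\|$ when $\|S-F\|\le1$. By Lemma 7(b) and Gaussian interpolation with (17), the conditional Lévy distance between $\widehat Z$ and $Z$ is at most $T^{-c}$ with probability tending to one.

Apply both approximations to $(\boldsymbol f,-\boldsymbol f)$. When the variances are bounded below, Nazarov's inequality [24] gives $\sup_x\mathbb P(x<|Z|_\infty\le x+h)\le Ch\sqrt{\log(2N)}$. The distribution functions of the two maxima are therefore uniformly close to the continuous distribution function of $|Z|_\infty$. The coverage statement follows. □

## V. Conclusion

Under Assumptions 1 and 2, the Wishart model describes the centered fluctuations, at scale $n^{-1/2}$, of all smooth functionals of Welch's estimator. At that scale, departures from the model affect only the means, and extrapolation in the block length removes them. Long memory, heavy tails and the frequencies $0$ and $\pi$ are not covered. The results are asymptotic, and the finite-sample choice of $K$ and $L$ remains to be studied.

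## VI. Appendix

Assumptions 1 and 2 are in force throughout. Lemmas 7–12 concern the reduced process of Lemma 6.

### A. Lemmas for the Cumulant Expansion

**Lemma 6.** *There is a centered stationary process $X_t'$, a function of $\varepsilon_{t-m},\ldots,\varepsilon_t$ and not depending on $b$, such that $|X_t'|\le2m\sqrt p$ and $\sup_{|v|=1}\|v^\top X_t'\|_q\le C_q$. Replacing $X$ by $X'$ changes $F$, $\widehat F_{n,b}$ and $W_n$ by $O(T^{-D})$ in $L^q$, for all fixed $q$ and $D$.*

*Proof.* Let $\bar X_t=\mathbb E(X_t\mid\varepsilon_{t-m},\ldots,\varepsilon_t)$. For unit $v$, the martingale decompositions of [21] give
$$\|v^\top X_t\|_q\le\sum_{s\ge0}\delta_{s,q},\qquad\|v^\top(X_t-\bar X_t)\|_q\le\sum_{s>m}\delta_{s,q},\qquad\|\Gamma(k)\|\le\sum_{s\ge0}\delta_{s,2}\delta_{s+|k|,2}.$$
Since $\delta_{s,q}$ increases with $q$, it decays faster than any power of $s$. Also $\||\bar X_t|\|_q\le C_q\sqrt p$, so $\mathbb P(|\bar X_t|>m\sqrt p)=O(T^{-D})$ for every $D$.

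Let $X_t'$ be $\bar X_t\mathbf 1\{|\bar X_t|\le m\sqrt p\}$ minus its mean. Then $\||X_t-X_t'|\|_q=O(T^{-D})$, which handles $\widehat F_{n,b}$. For $F$, treat the lags $|k|\le m$ and $|k|>m$ separately. For $W_n$, use the same $\Xi$ and the inequality $\|F^{1/2}-F'^{1/2}\|\le\|F-F'\|^{1/2}$. □

Smooth functionals are Lipschitz, so these errors are negligible in all our statements.

Call $(U_1,\ldots,U_k)$ a *layered tuple* if $U_i=\sum_{\rho=1}^nA_{\rho i}$, where each $A_{\rho i}$ is an atom with column within distance one of $\rho$, and the $n$ tuples $(A_{\rho1},\ldots,A_{\rho k})$ are independent. Zero atoms are allowed.

Let $\mathcal T_k$ be the convex hull of the tensors $\mathbb E[U_1\otimes\cdots\otimes U_k]$ over all layered tuples, and put $|\tau|_{\mathcal T}=\inf\{z>0:\tau\in z\mathcal T_k\}$. This quantity is subadditive. Concatenating independent layered tuples shows that $|\tau\otimes\tau'|_{\mathcal T}\le|\tau|_{\mathcal T}|\tau'|_{\mathcal T}$.

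**Lemma 7.** *(a) Admissible elements and members of layered tuples have $L^q$ norm $\preccurlyeq1$. In particular, for every $k$-linear form $\Lambda$ on $\mathcal Y$,*
$$|\Lambda[\tau]|\preccurlyeq\|\Lambda\|\,|\tau|_{\mathcal T}. \tag{23}$$
*(b) We have $\|W_n-F\|_q\preccurlyeq\sqrt{p/n}$ and $\|\widehat F_{n,b}-F\|_q\preccurlyeq\sqrt{p/n}+1/b$.*

*Proof.* For independent centered Hermitian $d\times d$ matrices $H_i$ and $q\ge2$, the matrix Rosenthal inequality [25, Theorem A.1], with symmetrization, gives
$$\Big\|\sum_iH_i\Big\|_q\le C_q\log(2d)\Big(\Big\|\sum_i\mathbb EH_i^2\Big\|^{1/2}+\big\|\max_i\|H_i\|\big\|_q\Big). \tag{24}$$
It applies to families over $\Theta$ through block diagonal matrices, and to rectangular matrices through Hermitian dilation. For independent vectors $z_1,\ldots,z_n$ of dimension $O(n)$, it implies
$$|z_\rho|\le Cm,\quad\mathbb Ez_\rho z_\rho^H\preceq(Cm/n)I\quad\Longrightarrow\quad\Big\|\sum_\rho z_\rho z_\rho^H\Big\|_q\preccurlyeq1. \tag{25}$$

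A member of a layered tuple with vectors $z_\rho$ has norm at most $\sqrt3\|\sum_\rho z_\rho z_\rho^H\|^{1/2}$, so (25) applies. For $\nu\sum_t\lambda_tV_t$, split $t$ into residue classes modulo $m+1$. Each class is an independent sum with variance term $O(1)$ and summands of norm $O(m\nu)$. Gaussian concentration gives $\|G\|_q\le C_q$. This proves (a).

The same splitting and the scalar Rosenthal inequality show that the columns $y_r(\theta)$ of $Y(\theta)$ satisfy $\|v^Hy_r\|_q\le C_q\sqrt{m/n}\,|v|$ for every $q$. Hence
$$\Big\|\sum_r\mathbb E(y_ry_r^H)^2\Big\|\preccurlyeq p/n,\qquad\big\|\max_{r,\theta}|y_r(\theta)|^2\big\|_q\preccurlyeq p/n .$$
Apply (24) to even and odd $r$ separately. The bias has norm at most $\sum_{|k|\le m}|k|\,\|\Gamma(k)\|/b\preccurlyeq1/b$. The argument for $W_n$ is the same, without bias. □

**Lemma 8.** *Fix $k\ge2$.*

*(a) For $Y^\lambda=Y$ we have $\kappa_k=\nu^{k-2}\mu_k+\nu^k\mu_k'$, where $\mu_k,\mu_k'$ do not depend on $b\in\mathcal B$, $\mu_2=0$, and $|\mu_k|_{\mathcal T}+|\mu_k'|_{\mathcal T}\preccurlyeq1$. Each of $\mu_k,\mu_k'$ is also a linear combination of moment tensors $\mathbb E[A_1\otimes\cdots\otimes A_k]$ of atoms, with sum of absolute coefficients $\preccurlyeq n$.*

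*(b) For every admissible $Y^\lambda$ we have $|\kappa_k|_{\mathcal T}\preccurlyeq\nu$.*

*Proof.* A joint cumulant is a bounded linear combination of moment tensors whose arguments are drawn from independent copies. Cumulants also add over independent summands. Therefore, if the atoms $A_{\rho i}$ have columns within distance one of $\rho$,
$$\Big|\sum_{\rho=1}^n\operatorname{cum}(A_{\rho1},\ldots,A_{\rho k})\Big|_{\mathcal T}\le C_k. \tag{26}$$

By $m$-dependence, the $k$-th cumulant of $Y$ is
$$\nu^k\sum_{t=1}^{nb}\ \sum_{|l_2|,\ldots,|l_k|\le km}\operatorname{cum}(V_t,V_{t+l_2},\ldots,V_{t+l_k}).$$
In each term, first replace every column by $\lceil t/b\rceil$. Within a block the resulting summand is $b_0$-periodic in $t$. The modified sum is thus $\nu^{k-2}\bar\mu_k$, where $\bar\mu_k$ does not depend on $b$. It is an average over $b_0$ positions of $O(m^{k-1})$ sums of the form (26).

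The replacement changes only terms with $t$ within $km$ of an end of its block. Index them by the block, the offset from that end, and the lags. Since $b_0$ divides $b$ and $b_0>2km$, the phases, columns and joint laws in these terms do not depend on $b$. Their total correction is $\nu^k\mu_k'$, where $\mu_k'$ consists of $O(m^k)$ sums of the form (26).

Set $\mu_k=\bar\mu_k$ for $k\ge3$. For $k=2$ and $\theta,\theta'\in\Theta$, the block average of $e^{-\iota t(\theta+\theta')}$ is zero, and that of $e^{-\iota t(\theta-\theta')}$ is $\mathbf 1\{\theta=\theta'\}$. Summing over the lag gives $\bar\mu_2=\operatorname{Cov}(G)$. This proves (a).

For (b), the tensor $\kappa_k$ of $Y^\lambda$ differs from $s^{k/2}$ times that of $Y$ only through the $O(m^k)$ terms that contain an exceptional index. Each has $|\cdot|_{\mathcal T}\le C_k\nu^k$. □

**Lemma 9.** *Let $Y^\lambda$ be admissible, and let $\psi:\mathcal Y\to\mathbb R$ be infinitely differentiable with derivatives of polynomial growth.*

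*(a) Put $\mathcal R=\sup\mathbb E|D^{M+1}\psi(Y')[A_1,\ldots,A_{M+1}]|$, the supremum being over admissible $Y'$ and local tuples. Then, for $0<u<1$,*
$$\Big|\frac d{du}\mathbb E\psi(Y_u^\lambda)-\mathbb E\mathcal A_u\psi(Y_u^\lambda)\Big|\preccurlyeq u^{-1/2}T\nu^{M+1}\mathcal R .$$

*(b) If $\|D^k\psi(y)\|\preccurlyeq(1+\|y\|)^{C_k}$ for each $k\ge1$, with $C_k$ independent of $\beta$, then $|\mathbb E\psi(Y^\lambda)-\mathbb E\psi_0(G)|\preccurlyeq T\nu^{M+1}$.*

*Proof.* Write $\bar Y=Y_u^\lambda$. We claim that for each local tuple of length $1\le j\le M+1$ there are deterministic symmetric tensors $\tau_j,\ldots,\tau_M$, independent of $\psi$, such that
$$\Big|\mathbb ED^j\psi(\bar Y)[A_1,\ldots,A_j]-\sum_{k=j}^M\mathbb ED^k\psi(\bar Y)[\tau_k]\Big|\preccurlyeq\nu^{M+1-j}\mathcal R. \tag{27}$$
This is trivial for $j=M+1$, and we proceed by downward induction.

Put $\mathbf A=A_1\otimes\cdots\otimes A_j$, and let $\mathbf A'$ be a copy independent of everything else. Let $\Delta$ be the part of $\bar Y$ coming from times within $m$ of those occurring in $\mathbf A$. Then $\bar Y-\Delta$ is independent of $\mathbf A$, so
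$$\mathbb ED^j\psi(\bar Y)[\mathbf A]=\mathbb ED^j\psi(\bar Y)[\mathbb E\mathbf A]+\mathbb E\{D^j\psi(\bar Y)-D^j\psi(\bar Y-\Delta)\}[\mathbf A-\mathbf A'].$$
Expand the last difference around $\bar Y$, with integral remainder involving $D^{M+1}\psi$. The element $\Delta$ is $\nu$ times a sum of $O(m)$ atoms. So the term of order $i\ge1$ is $\nu^i$ times a sum of $O(m^i)$ expressions covered by the induction hypothesis for $j+i$. The remainder is evaluated at admissible points and is $\preccurlyeq\nu^{M+1-j}\mathcal R$. This proves (27).

Now take $j=1$ and $A_1=V_t$. If $\psi$ is a polynomial of degree at most $M$, then $\mathcal R=0$. For such $\psi$ the moment–cumulant formula also gives
$$\mathbb ED\psi(\bar Y)[V_t]=\sum_{k=2}^M\frac1{(k-1)!}\mathbb ED^k\psi(\bar Y)[\operatorname{cum}(V_t,\bar Y,\ldots,\bar Y)]. \tag{28}$$
By triangularity, the symmetric forms $\mathbb ED^k\psi(\bar Y)$, $1\le k\le M$, can be prescribed arbitrarily by the choice of the polynomial. This identifies the $\tau_k$. Hence (28) holds for general $\psi$, with error $\preccurlyeq\nu^M\mathcal R$.

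Gaussian integration by parts gives
$$\frac d{du}\mathbb E\psi(\bar Y)=\frac\nu{2\sqrt u}\sum_t\lambda_t\mathbb ED\psi(\bar Y)[V_t]-\frac s2\mathbb ED^2\psi(\bar Y)[\operatorname{Cov}(G)].$$
Substituting (28) proves (a).

For (b), apply (a) to $\psi_u$, for which $\mathcal R\preccurlyeq1$ by Lemma 7(a). By (15), (23) and Lemma 8(b), we have $\mathbb E|(\partial_u+\mathcal A_u)\psi_u(Y_u^\lambda)|\preccurlyeq\nu^{M+1}$. Integrate over $u$. □

### B. Influence Bounds for Smooth Functionals

**Lemma 10.** *Let $z_i\in\mathbb C^p$ and $u_i\in\mathbb C^n$, $1\le i\le j$, be arbitrarily dependent random vectors, each satisfying the bounds (12). Let $\Lambda$ be a deterministic real $j$-linear form on $p\times n$ matrices with the operator norm. Then*
$$\big\|\Lambda[z_1u_1^H,\ldots,z_ju_j^H]\big\|_q\preccurlyeq\|\Lambda\|/n .$$

*Proof.* Assume $\|\Lambda\|=1$, and let $\chi=|\Lambda[z_1u_1^H,\ldots,z_ju_j^H]|$. Let $\Omega$ be any event with $\mathbb P(\Omega)\ge T^{-q}$. For unit $v$ and $q'\ge2q/\beta$, Hölder's inequality gives
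$$\mathbb E(|v^Hz_i|^2\mid\Omega)\le\|v^Hz_i\|_{q'}^2\,\mathbb P(\Omega)^{-2/q'}\le Cm/n .$$
The same holds for $u_i$.

Draw $n$ independent copies $(z_{\rho i},u_{\rho i})_{i\le j}$ from the conditional law given $\Omega$. Let $\chi_\rho$ and $\sigma_\rho$ be the absolute value and the sign of $\Lambda$ on the $\rho$-th copy. We extract the diagonal of $\Lambda$ by randomization, a classical device (cf. [26]). Take independent random signs $\epsilon_{\rho i}$ for $i<j$, and set $\epsilon_{\rho j}=\sigma_\rho\prod_{i<j}\epsilon_{\rho i}$. Then
$$\sum_\rho\chi_\rho=\mathbb E_\epsilon\Lambda\Big[\sum_\rho\epsilon_{\rho1}z_{\rho1}u_{\rho1}^H,\ldots,\sum_\rho\epsilon_{\rho j}z_{\rho j}u_{\rho j}^H\Big]\le\prod_{i=1}^j\Big\|\sum_\rho z_{\rho i}z_{\rho i}^H\Big\|^{1/2}\Big\|\sum_\rho u_{\rho i}u_{\rho i}^H\Big\|^{1/2}.$$
By (25) and Hölder's inequality, $\mathbb E(\chi\mid\Omega)\le\chi_*/n$ for a number $\chi_*\preccurlyeq1$ that does not depend on $\Omega$.

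The event $\{\chi>\chi_*/n\}$ would violate this bound, so its probability is less than $T^{-q}$. Since $\chi\le(Cm)^{2j}$, we obtain $\|\chi\|_q\le\chi_*/n+(Cm)^{2j}/T$. □

**Lemma 11.** *Let $\varphi$ satisfy (13). Let $(A_1,\ldots,A_j)$ be a tuple of atoms with $j\ge1$, and let $(U_1,\ldots,U_l)$ be a layered tuple with $l\ge0$. If the two tuples and $G$ are independent, then*
$$\big\|D^{j+l}\varphi(G)[A_1,\ldots,A_j,U_1,\ldots,U_l]\big\|_q\preccurlyeq1/n .$$

*Proof.* Write $A_i(\theta)=\omega_i(\theta)z_ie_{r_i}^\top$ and $I=\{r_1,\ldots,r_j\}$. First replace the $U_i$ by deterministic $E_i\in\mathcal Y$ whose columns in $I$ vanish. We show that the $L^q$ norm is then $\preccurlyeq n^{-1}\prod_i\|E_i\|$.

Divide the columns outside $I$ into $l+1$ groups of size at least $cn$, and split each $E_i$ accordingly. In each term of the resulting multilinear expansion, some group is unused. We may therefore assume that all $E_i$ vanish on a set of columns $J\supset I$ with $|J|\ge cn$.

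Let $Q$ be an independent Haar unitary on the coordinates in $J$, extended by the identity. Then $E_iQ=E_i$. By (13), the quantity of interest equals
$$D^{j+l}\varphi(GQ)[A_1Q,\ldots,A_jQ,E_1,\ldots,E_l].$$
The family $GQ$ has the law of $G$ and is independent of $(Q,A_1,\ldots,A_j)$. Moreover $A_iQ=\omega_iz_iu_i^H$, where $u_i$ is uniform on the unit sphere of $\mathbb C^J$ and so satisfies (12). Condition on $GQ$, and apply Lemma 10 and (13). This proves the deterministic case.

For layered tuples we use induction on $l$, for all $j$ at once. The case $l=0$ has just been proved. Write $U_i$ as $U_i'$ plus at most $3j$ atoms, where $U_i'$ keeps the indices $\rho$ at distance more than one from $I$. The tuple $(U_i')$ is layered and vanishes on $I$. It is independent of the $A_i$ and the removed atoms taken together.

Expand multilinearly. The term containing every $U_i'$ is handled by conditioning, the deterministic case and Lemma 7(a). Every other term has more atoms and fewer layered arguments, so the induction hypothesis applies. □

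**Lemma 12.** *Let $\varphi$ satisfy (13), let $Y^\lambda$ be admissible, and let $(A_1,\ldots,A_j)$ be a local tuple with $j\ge1$. For $l\ge0$ and $\tau\in\mathcal T_l$, with $\tau$ omitted if $l=0$,*
$$\big\|D^{j+l}\varphi(Y^\lambda)[A_1\otimes\cdots\otimes A_j\otimes\tau]\big\|_q\preccurlyeq1/n. \tag{29}$$

*Proof.* We may take $q$ even. Put $\psi(y)=D^{j+l}\varphi(y)[A_1\otimes\cdots\otimes A_j\otimes\tau]$.

Suppose first that the tuple is independent of $Y^\lambda$. Condition on it and apply Lemma 9(b) to $\psi^q$, with an order $M'$ such that $T\nu^{M'+1}\le T^{-q}$. Up to an error $\preccurlyeq T^{-q}$, this writes $\mathbb E\psi(Y^\lambda)^q$ as a bounded sum of terms $\mathbb ED^k(\psi^q)(G)[\tau']$. Here $|\tau'|_{\mathcal T}\preccurlyeq1$ by Lemma 8(b), and $G$ is independent of the atoms.

Represent $\tau'$ and $\tau$ by layered tuples. By Leibniz's rule and the inequalities of Hölder and Jensen, each term is $\preccurlyeq$ a product of $q$ norms of the type bounded in Lemma 11. Thus $\mathbb E\psi(Y^\lambda)^q\preccurlyeq n^{-q}$, which is (29).

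For general local tuples, fix an integer $j_*$. We show by downward induction on $j\le j_*$ that the left side of (29) is $\preccurlyeq1/n+\nu^{j_*-j}$. For $j=j_*$ this follows from (13) and Lemma 7(a).

For $j<j_*$, let $\Delta$ be the part of $Y^\lambda$ coming from times within $m$ of those occurring in the tuple. Expand $\psi(Y^\lambda)$ around the admissible point $Y^\lambda-\Delta$. The term of order zero falls under the independent case. The term of order $1\le i<j_*-j$ is $\nu^i$ times a sum of $O(m^i)$ expressions with local tuples of length $j+i$, so the induction hypothesis applies. The remainder is $\preccurlyeq\nu^{j_*-j}$ in $L^q$, by (13) and Lemma 7(a). This completes the induction.

For the given $j$, choose $j_*$ so that $\nu^{j_*-j}\le1/T$. □

**Lemma 13.** *Suppose that $p\le(1-c_0)n$ and $F(\theta)\succeq c_0I$ on $\Theta$. There is $c_1>0$ such that, for every $D$, all eigenvalues of $W_n(\theta)$ and $\widehat F_{n,b}(\theta)$, $\theta\in\Theta$, lie in $[c_1/3,3/c_1]$ with probability $1-O(T^{-D})$.*

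*Proof.* For small $c_1$, the spectrum of $W_n(\theta)$ lies in $[c_1,1/c_1]$ except with probability $Ce^{-cn}$; see [27]. This holds for the reduced process as well.

Choose a smooth $g:\mathbb R\to[0,1]$ that vanishes on $[c_1/2,2/c_1]$ and equals one outside $[c_1/3,3/c_1]$. By Example 3, applied to $1-g$, the functional $f(S)=p^{-1}\operatorname{tr}g(S(\theta))$ is smooth.

On the above event, $\varphi$ and all its derivatives vanish at $G$. By the Cauchy–Schwarz inequality, $\mathbb E\varphi_0(G)$ is smaller than any power of $T$. Lemma 9(b) with large $M$, together with Lemma 6, gives $\mathbb Ef(\widehat F_{n,b})=O(T^{-D-2})$. An eigenvalue outside the stated interval forces $f\ge1/p$. Markov's inequality and a union bound over $\Theta$ complete the proof. □
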